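# GCN meets a Frozen Sample: How Many Layers Can Share One Draw of Neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Drawing neighbors and moving them to a GPU is a major cost of training Graph Convolutional Networks (GCNs), so samples are often reused. We study the extreme case: each node draws its neighbors once, with replacement, and every layer averages over that same draw. On any $D$-regular graph, with fan-out $k$ and fixed features of norm at most one, we prove that $L$ layers of linear propagation have mean-square error $O((1+L/D)/k)$ at every node. The bound has no logarithm and does not depend on the size or expansion of the graph, or on the width. It extends to directed and irregular graphs of minimum out-degree $D$, with node-dependent fan-outs of average at most $2k+1$. Up to a factor $e^{O(\Lambda)}$, it also holds for nonlinear residual GCNs whose branches have Lipschitz constant and offset at most $\Lambda/L$ and are independent of the sample. For $8k\le D$ and $L\le kD$, we prove a matching lower bound for every estimator that reads only features reachable in the sample. In this range, one draw serves on the order of $kD$ layers and, in the worst case, no more.

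## 1 Introduction

A GCN computes the representation of a node by repeatedly averaging over neighbors. On large graphs these averages are replaced by averages over a few sampled neighbors [2]. Ramezani et al. [1] observed that preparing the samples can take much longer than computing with them. Their method, LazyGCN, holds the sampled neighborhoods fixed over a recycling period and loses little accuracy in experiments. Their analysis is written for one layer on a regular graph.

With one layer, each sampled edge is used once in computing an output. When many layers share a sample, a message can cross the same sampled edge repeatedly. The error of that edge then recurs, and the edge itself influences how often it is crossed. This leads to our question: *how deep can a network be before one frozen sample of neighbors stops representing the graph?*

Let $k$ be the fan-out, $D$ the degree and $L$ the depth. Adding the errors of the layers one at a time requires $k\gg L^2$. Coupling sampled walks with true walks until the first reused edge works for $L\ll\sqrt{kD}$. We show that the correct threshold is $L\asymp kD$. More precisely, the worst-case mean-square error (MSE) of linear propagation is

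$$\Theta\Big(\frac{1+L/D}{k}\Big)\qquad\text{for } 8k\le D,\ L\le kD.$$

The upper bound holds for all $k,D,L$, and ordinary mean aggregation attains it. Resampling at every layer guarantees MSE $1/k$. Freezing therefore matches that guarantee, up to a constant, as long as $L\le D$. At $L=D$, a walk on a clique already reuses on the order of $D/k$ edges, so the proof must show that their errors cancel.

Sato et al. [3] give size-independent approximation guarantees for neighbor sampling at fixed depth. Estimating a Markov chain from a few transitions per state is also the plug-in approach to policy evaluation. Its general guarantees need at least about as many samples per state as the horizon [4, 5]. Our bound needs only $k\gtrsim 1+L/D$, by using that transition probabilities are at most $1/D$. Spectral sparsifiers of undirected graphs use logarithmic oversampling [6] or a global selection of edges [7]. Jin [8] simulates walks from stored neighbors by consuming a new one at each visit, so the store must cover the most visited node.

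The frozen sample is also known as a random $k$-out subgraph. Holm et al. [9] proved that only $O(N/k)$ edges of an $N$-node graph join different sampled components, in expectation, when $k\gtrsim\log N$. Chen and Chen [10] recently extended this to all $k\ge2$. Those results describe which nodes stay connected. Ours describes the averages computed by the random walk on the sample, which are what a GCN uses.

We borrow the device of revealing a random graph along several walks, as in Bordenave et al. [11], and the summation of variances along a trajectory, as in [4]. Our corrector is in the spirit of Kipnis and Varadhan [12]. The lower-bound graphs adapt the weakly joined cliques of [9].

**Organization.** Section 2 gives notation and Section 3 describes the sampler. Section 4 states the results and Section 5 concludes. The proofs are in the appendix.

## 2 Background

Let $\mathcal V$ be a set of $N$ nodes and $P$ a row-stochastic matrix on $\mathcal V$. The main example is mean aggregation on a simple, possibly directed graph, where $P(u,z)=1/\deg(u)$ for each out-neighbor $z$ of $u$. Features are a function $x:\mathcal V\to\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|$ for the $\ell_2$ norm of an array. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

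**Full-batch propagation.** We consider the residual GCN with $H^{(0)}=x$ and

$$Z^{(\ell)}=PH^{(\ell-1)},\qquad H^{(\ell)}(u)=Z^{(\ell)}(u)+\tfrac1L\,\phi_{\ell,u}\big(Z^{(\ell)}(u)\big),\qquad \ell=1,\dots,L.\tag{1}$$

The branch $\phi_{\ell,u}$ may, for example, be a ReLU network. Taking $\phi=0$ gives the linear propagation $P^Lx$ of simplified GCNs [13].

**Fresh sampling.** Suppose each layer replaces each row of $P$ by an independent empirical distribution of at least $k$ draws. For $\phi=0$ and $|x|\le1$, the MSE at any node $v$ is at most $1/k$.

To see this, let $\mu_i$ be row $v$ of the product of the first $i$ sampled matrices. Then $\mu_iP^{L-i}x$ is a martingale. With $h=P^{L-i-1}x$, its next increment has conditional variance at most $\mu_i(P|h|^2-|Ph|^2)/k$. The expectations of these bounds telescope. This argument fails when the layers share a sample.

## 3 Frozen sampling algorithm

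**Algorithm 1** Frozen nodewise sampling

**Input:** Aggregation matrix $P$, base fan-out $k\ge1$

1. Compute the column sums $\kappa_u=\sum_zP(z,u)$ and set $k_u=\lceil k\max\{1,\kappa_u\}\rceil$.
2. Give each node $u$ a set of $k_u$ *slots*. For each slot $f$ of $u$, independently draw a target $W_f\sim P(u,\cdot)$.
3. Let $\widetilde P(u,z)$ be the fraction of the slots of $u$ whose target is $z$.
4. Use $\widetilde P$ in place of $P$ in every layer and every iteration.

**(1) Choosing the fan-out.** On a regular undirected graph $\kappa_u=1$, so for integer $k$ this is nodewise sampling with fan-out $k$. On other graphs, nodes with large column sums draw more neighbors. Since $\sum_u\kappa_u=N$, the average fan-out is at most $2k+1$.

**(2) Freezing.** The sample is never refreshed or corrected. A tilde marks any quantity computed with $\widetilde P$.

## 4 Theoretical analysis

**Assumption 1.** *Every entry of $P$ is at most $1/D$, where $D\ge1$, and $|x(u)|\le1$ for all $u$.*

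**Assumption 2.** *Every $\phi_{\ell,u}$ is $\Lambda$-Lipschitz and satisfies $|\phi_{\ell,u}(0)|\le\Lambda$.*

The features and branches are fixed before the sample is drawn. For mean aggregation, the condition on $P$ says that all out-degrees are at least $D$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $L\ge1$ and every node $v$, Algorithm 1 satisfies*

$$\mathbb E\big|\widetilde H^{(L)}(v)-H^{(L)}(v)\big|^2\le Ce^{6\Lambda}\,\frac{1+L/D}{k}.$$

*In particular, $\mathbb E|\widetilde P^Lx(v)-P^Lx(v)|^2\le C(1+L/D)/k$.*

An error made in a hidden layer reaches the output through the same sample that caused it. The main step therefore bounds the linear error at a node reached by the frozen walk itself.

**Proposition 1.** *Suppose every entry of $P$ is at most $1/D$, and fix $v$ and $L$. There are numbers $\delta_0,\dots,\delta_{L-1}\ge0$ with*

$$\delta_0+\frac1L\sum_{i<L}\delta_i\le C\,\frac{1+L/D}{k}$$

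*such that, for all $0\le i<L$, $1\le r\le L$ and fixed $x$ with $|x|\le1$,*

$$\mathbb E\sum_z\widetilde P^i(v,z)\,\big|\widetilde P^rx(z)-P^rx(z)\big|^2\le\delta_i.$$

The proof records, for every node and remaining depth, the expected error contributed by edges already revealed. This array is close to a martingale, so its $\ell_2$ norm stays small. A newly revealed edge lands on any given node with probability at most $1/D$, so the walk rarely finds the large entries of the array.

When propagation precedes the trainable network, the guarantee survives any amount of recycling. Let $(p_\ell)_{\ell\ge0}$ be a probability distribution with mean $\bar L$, such as the personalized PageRank weights [14]. Put $y=\sum_\ell p_\ell P^\ell x$ and $F(\theta)=\frac1N\sum_vf_v(\theta,y(v))$.

**Corollary 1.** *Suppose Assumption 1 holds and $\nabla_\theta f_v(\theta,\cdot)$ is $G$-Lipschitz for all $v,\theta$. Then*

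$$\mathbb E\sup_\theta\|\nabla\widetilde F(\theta)-\nabla F(\theta)\|^2\le CG^2\,\frac{1+\bar L/D}{k}.$$

### 4.1 Optimality of frozen mean aggregation

Call an estimator *sample-local at $v$* if it reads features only at nodes reachable from $v$ along sampled edges. It may know the whole graph and the whole sample, and it may be randomized.

**Theorem 2.** *Let $k,D,L$ be positive integers with $8k\le D$ and $L\le kD$. There are a simple undirected $D$-regular graph and a node $v$ such that every sample-local estimator $\widehat y$ satisfies*

$$\max_{x\in\{0,1\}^{\mathcal V}}\mathbb E\big|\widehat y-P^Lx(v)\big|^2\ge c\,\frac{1+L/D}{k}.$$

In this range, no reweighting or debiasing of the frozen sample improves the worst-case error by more than a constant factor.

## 5 Conclusion

We determined, up to constants, the worst-case error of sharing one neighbor sample across all layers of linear propagation. The upper bound extends to nonlinear residual networks with branches scaled by $1/L$.

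We do not obtain this rate for unscaled nonlinear layers, or for weights inside the propagation that were trained on the sample. A single low-degree node weakens Assumption 1. The constants are not optimized, so the results give scaling laws and no numerical guarantee for very small fan-outs.

## References

[1] M. Ramezani, W. Cong, M. Mahdavi, A. Sivasubramaniam, M. Kandemir. GCN meets GPU: Decoupling "when to sample" from "how to sample". NeurIPS, 2020.

[2] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.

[3] R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. arXiv:1901.07868.

[4] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[5] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS, 2020.

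[6] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

[7] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[8] C. Jin. Simulating random walks on graphs in the streaming model. ITCS, 2019.

[9] J. Holm, V. King, M. Thorup, O. Zamir, U. Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. FOCS, 2019.

[10] Y. Chen, Y. Chen. Two choices suffice: $k$-out sampling leaves $O(n/k)$ intercomponent edges for $k\ge2$. arXiv:2610.42067.

[11] C. Bordenave, P. Caputo, J. Salez. Random walk on sparse random digraphs. Probab. Theory Related Fields, 2018.

[12] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys., 1986.

[13] F. Wu et al. Simplifying graph convolutional networks. ICML, 2019.

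[14] J. Gasteiger, A. Bojchevski, S. Günnemann. Predict then propagate: Graph neural networks meet personalized PageRank. ICLR, 2019.

# Supplementary Material

**Organization.** Section A defines an exploration of the sample. Section B proves Proposition 1. Section C deduces Theorem 1 and Corollary 1, and Section D proves Theorem 2.

## A Notation and the exploration

Put $\tau=L/D$, $\varepsilon=(1+\tau)/k$ and $m_u=k_u/k\ge\max\{1,\kappa_u\}$. In Sections A and B we assume $\varepsilon\le1/64$, since otherwise Proposition 1 holds with $\delta_i=4$.

**Walks.** A *frozen walk* picks a uniform slot of its current node and moves to the target. Given the sample, its transition matrix is $\widetilde P$. We run at most three frozen walks in succession on the same sample. Each has a prescribed length in $\{1,\dots,L\}$ and a starting node determined by the earlier walks.

A target is revealed only when its slot is first traversed. Let $e_1,e_2,\dots$ be the slots in order of first use. Let $u_j$ be the node of $e_j$ and $W_j$ its target. Let $s_j$ be the number of steps the current walk has left after traversing $e_j$. Put $\nu_j(z)=\#\{i\le j:u_i=z\}$.

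**Routes.** A *route* is a starting node followed by a sequence of consecutive slots. Its weight $\mathrm{wt}$ is the product of $1/k_u$ over its slots, where $u$ is the node of the slot. Let $\mathcal A_0$ consist of the routes of length zero, and set

$$\mathcal A_j=\mathcal A_{j-1}\cup\{p\,e_j\,q:\ p,q\in\mathcal A_{j-1},\ p\text{ ends at }u_j,\ q\text{ starts at }W_j\}.$$

Each $\mathcal A_j$ is finite and closed under prefixes. The decomposition $p\,e_j\,q$ is unique because $e_j$ occurs only once in it.

Let $n_j(a,z,r)$ be the total weight of routes in $\mathcal A_j$ from $a$ to $z$ of length $r$, and put $n_j(a,z)=\sum_rn_j(a,z,r)$. Define

$$b_j(z)=\sum_a\sum_{r\ge1}m_an_j(a,z,r),\qquad c_j(a,r)=\frac{n_{j-1}(a,u_j,r-1)}{k_{u_j}},\qquad\lambda_j=\sum_{a}\sum_{r\ge1}m_ac_j(a,r).$$

We call $\lambda_j$ the *load* of $e_j$. The definitions give

$$\lambda_j=\frac1k+\frac{b_{j-1}(u_j)}{k_{u_j}},\qquad b_j(z)=b_{j-1}(z)+\lambda_jn_{j-1}(W_j,z).\tag{2}$$

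**Rounds.** Round $j$ traverses $e_j$ and then follows the walk as long as its route from $W_j$ lies in $\mathcal A_{j-1}$. It ends normally when the walk finishes or picks an unused slot, which is then $e_{j+1}$. The exploration *halts*, without traversing the slot just picked, in three cases:

- **(H1)** The walk picks $e_j$ and $\|\nu_j\|/k+\|b_{j-1}\|>\sqrt D/8$.
- **(H2)** In round $j$, the walk picks a used slot that would take its route from $W_j$ out of $\mathcal A_{j-1}$.
- **(H3)** The first slot picked by a walk has already been used.

Halting stops only the bookkeeping; the walks themselves continue. Let $J\le3L$ be the number of rounds performed. Sums over $j$ run over $j\le J$.

Let $\mathcal F_{j-1}$ be the history up to the pick of $e_j$, before $W_j$ is revealed, or the whole history if there is no such pick. Write $\mathbb E_{j-1}$ for expectation given $\mathcal F_{j-1}$. The event $\{j\le J\}$ and the quantities $u_j,s_j,\nu_j,c_j,\lambda_j$ are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the target $W_j$ has law $P(u_j,\cdot)$. The probability space is finite.

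**Basic estimates.** Separating the route of length zero from the others gives

$$\begin{aligned}\mathbb E_{j-1}n_{j-1}(W_j,z)&\le\pi_j(z):=P(u_j,z)+b_{j-1}(z)/D,\\ \mathbb E_{j-1}n_{j-1}(W_j,z)^2&\le2P(u_j,z)+2b_{j-1}(z)^2/D.\end{aligned}\tag{3}$$

In particular, $\pi_j(z)$ bounds the conditional probability that round $j$ ends by picking an unused slot at $z$. By (H1), $\|\pi_j\|\le2/\sqrt D$.

Let $o(z)=\sum_{j:u_j=z}\lambda_j$. Since $\nu_J(z)\le k_z$, Eq. 2 gives $o\le\nu_J/k+b_{J-1}$. Using (H1) again, we always have

$$\|o\|\le\frac{\sqrt D}8,\qquad\sum_j\lambda_j^2\le\frac D{64},\qquad\sum_j\lambda_j\le\frac{3L+\|\nu_J\|\|b_{J-1}\|}k\le\frac D{16}.\tag{4}$$

We also use a Grönwall inequality. Suppose $T_j\ge0$ is adapted and $\mathbb E_{j-1}T_j\le(1+\alpha_j)T_{j-1}+\gamma_j$, where $\alpha_j,\gamma_j\ge0$ are $\mathcal F_{j-1}$-measurable and $\sum_j\alpha_j\le\ln2$. Then $T_j/\prod_{i\le j}(1+\alpha_i)-\sum_{i\le j}\gamma_i$ is a supermartingale, so

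$$\mathbb ET_J\le2\Big(T_0+\mathbb E\sum_j\gamma_j\Big).\tag{5}$$

The same holds conditionally, starting from the end of a walk.

## B Proof of Proposition 1

For $w:\mathcal V\to[0,\infty)$, let $[w]=\max_z\sum_{i=0}^{L-1}P^iw(z)$. Note that $[Pw]\le[w]$. Define the finite numbers

$$A=\sup_{[w]\le1}\mathbb E\sum_jw(u_j),\qquad B=\sup_{[w]\le1}\mathbb E\sum_j(k\lambda_j)^2w(u_j),$$

where the suprema are over deterministic $w$. The first lemma controls the loads.

**Lemma 1.** *We have $B\le36A$ and $\mathbb E\|b_J\|^2\le15AL/k$.*

Call $h_0,\dots,h_L$ a *test family* if either $h_s=P^sx$ with $|x|\le1$, or $h_s=\sum_{i<s}P^iw$ with $[w]\le1$. In both cases $|h_s|\le1$ and $h_{s+1}=w+Ph_s$, where $w=0$ in the first case. A step through a slot $f$ of $u$ that leaves $s$ steps has *increment*

$$\xi_f(s)=h_s(W_f)-Ph_s(u).$$

Let $I_j$ be the sum of the increments of the steps in round $j$. The second lemma expresses the cancellation.

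**Lemma 2.** *For every test family, $\mathbb E\sum_j|\mathbb E_{j-1}I_j|\le C\varepsilon\sqrt A$.*

Apply this to the second kind of family. Along the explored part of a walk, the increments telescope to a difference of two values of $h$ in $[0,1]$, plus the sum of $w$ over the nodes departed from. Hence $\sum_jw(u_j)\le3+\sum_jI_j$. It follows that $A\le3+C\sqrt A$, so $A\le C$. Lemma 1 and the choice $w\equiv1/L$ now give

$$\mathbb E\sum_j\lambda_j\le\frac{CL}k,\qquad\mathbb E\sum_j\lambda_j^2\le\frac{CL}{k^2},\qquad\mathbb E\|b_J\|^2\le\frac{CL}k.\tag{6}$$

These estimates make the first two kinds of halt rare.

**Lemma 3.** *We have $\mathbb E\|\nu_J\|^2\le CL(1+\tau)$ and $\mathbb P(\mathrm{H1}\text{ or }\mathrm{H2})\le C\varepsilon$.*

We now prove the proposition. Fix $i,r,x$ and put $h_s=P^sx$. If $i\ge1$, first run a walk $X_0=v,\dots,X_L$, called walk 0, and set $v'=X_i$. If $i=0$, omit walk 0 and set $v'=v$. Then run walks 1 and 2 for $r$ steps each from $v'$, ending at $z_1$ and $z_2$.

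Given the sample and $v'$, these endpoints are independent with law $\widetilde P^r(v',\cdot)$. The quantity to be bounded therefore equals

$$\mathbb E\big\langle x(z_1)-h_r(v'),\ x(z_2)-h_r(v')\big\rangle.\tag{7}$$

Let $I$ be the sum of $I_j$ over the rounds of walk 2. By telescoping, $I=x(z_2)-h_r(v')$ if there is no halt, and these two vectors always differ by at most 2. For a round $j$ of walk 2, the first factor in Eq. 7 is $\mathcal F_{j-1}$-measurable and has norm at most 2. Thus Eq. 7 is at most

$$2\,\mathbb E\sum_j|\mathbb E_{j-1}I_j|+4\,\mathbb P(\text{halt})\le C\varepsilon+4\,\mathbb P(\mathrm{H3}).$$

It remains to bound $\mathbb P(\mathrm{H3})$. Let $\nu^\circ,b^\circ$ be the values of $\nu,b$ at the end of walk 0, or zero if that walk is omitted. Condition on the history at that moment, with no halt so far.

By Eqs. 2 and 3, $\mathbb E_{j-1}[1+b_j(v')]\le(1+\lambda_j/D)(1+b_{j-1}(v'))$. By Eq. 5, the conditional mean of $1+b_J(v')$ is at most $2(1+b^\circ(v'))$. Since $\pi_j(v')\le(1+b_J(v'))/D$, walk 1 uses at most $1+2\tau(1+b^\circ(v'))$ new slots at $v'$ in expectation. Walks 1 and 2 each pick their first slot uniformly among at least $k$. Therefore $\mathbb P(\mathrm{H3})\le2\varepsilon+\theta_i$, where $\theta_0=0$ and, for $i\ge1$,

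$$\theta_i=\mathbb E\Big[\min\Big\{1,\frac{2(\nu^\circ(X_i)+\tau b^\circ(X_i))}k\Big\};\ \text{no halt in walk 0}\Big].$$

This does not depend on $r$ or $x$. Set $\delta_i=C\varepsilon+4\theta_i$.

To sum the $\theta_i$, consider the exploration consisting of walk 0 alone. The times $i$ at which it leaves $X_i$ through a new slot contribute at most

$$\frac2k\,\mathbb E\big[\|\nu^\circ\|^2+\tau\|\nu^\circ\|\|b^\circ\|\big]\le CL\varepsilon,$$

by Lemma 3, Eq. 6 and Cauchy–Schwarz.

Each other time contributes at most one. The expected number of such times is at most

$$\mathbb E\sum_j\sum_z\sum_{r'\ge1}n_{j-1}(W_j,z,r')\le\tau\,\mathbb E\|b_J\|_1.$$

Eqs. 2 and 3 give $\mathbb E_{j-1}\|b_j\|_1\le(1+\lambda_j/D)\|b_{j-1}\|_1+\lambda_j$. By Eqs. 5 and 6, $\mathbb E\|b_J\|_1\le CL/k$. Hence $\sum_i\theta_i\le CL\varepsilon$, which proves the proposition. ∎

### B.1 Proof of Lemma 1

Use Eqs. 2 and 3, together with $2bP(u,z)\le P(u,z)+b^2/D$ for $b\ge0$. They give

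$$\mathbb E_{j-1}b_j(z)^2\le\Big(1+\frac{3\lambda_j+2\lambda_j^2}D\Big)b_{j-1}(z)^2+(\lambda_j+2\lambda_j^2)P(u_j,z).$$

Let $[w]\le1$. Multiply by $w(z)$ and sum over $z$. By Eq. 4 we may apply Eq. 5, and Cauchy–Schwarz then gives

$$\mathbb E\sum_zw(z)b_J(z)^2\le2\,\mathbb E\sum_j(\lambda_j+2\lambda_j^2)Pw(u_j)\le\frac{2\sqrt{AB}}k+\frac{4B}{k^2}.\tag{8}$$

By Eq. 2, $(k\lambda_j)^2\le2+2k^2b_J(u_j)^2/k_{u_j}^2$. A node $z$ occurs at most $k_z$ times among the $u_j$, and $k_z\ge k$. Therefore

$$\sum_j(k\lambda_j)^2w(u_j)\le2\sum_jw(u_j)+2k\sum_zw(z)b_J(z)^2.$$

It follows that $B\le2A+4\sqrt{AB}+8B/k$. Since $4\sqrt{AB}\le16A+B/4$ and $k\ge64$, we get $B\le36A$. Taking $w\equiv1/L$ in Eq. 8 gives the second claim. ∎

### B.2 Proof of Lemma 2

Arrays in this proof are indexed by a node and by $0\le s<L$. The matrix $P$ acts on the node index.

**(1) The corrector.** Define

$$\psi_j(a,s)=\sum_{\substack{p\in\mathcal A_j\text{ from }a\\1\le\mathrm{len}(p)\le s}}\mathrm{wt}(p)\,\xi_{\mathrm{last}(p)}\big(s-\mathrm{len}(p)\big),$$

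where $\mathrm{last}(p)$ is the last slot of $p$. Put

$$U_j=P\psi_j,\qquad Y_j(s)=\xi_{e_j}(s)+\psi_{j-1}(W_j,s).$$

After reaching $W_j$, round $j$ follows each route $p\in\mathcal A_{j-1}$ from $W_j$ of length at most $s_j$ with probability $\mathrm{wt}(p)$. This uses closure under prefixes. Thus $\mathbb E[I_j\mid\mathcal F_{j-1},W_j]=Y_j(s_j)$, and

$$\mathbb E_{j-1}Y_j=U_{j-1}(u_j,\cdot),\qquad\mathbb E_{j-1}I_j=U_{j-1}(u_j,s_j).\tag{9}$$

Write $(c*Y)(a,s)=\sum_{r=1}^sc(a,r)Y(s-r)$. We have $\psi_0=0$, and the decomposition $p\,e_j\,q$ gives

$$\psi_j=\psi_{j-1}+c_j*Y_j,\qquad U_j=U_{j-1}+(Pc_j)*Y_j.\tag{10}$$

For $g\ge0$, we have $\|Pg\|^2\le\|Pg\|_\infty\|Pg\|_1\le(\sum_am_ag(a))^2/D$. This is where $m_a\ge\kappa_a$ is needed. The triangle inequality in $r$ now yields

$$\|c_j*Y\|\le\lambda_j\|Y\|,\qquad\|(Pc_j)*Y\|\le\frac{\lambda_j\|Y\|}{\sqrt D},\qquad\|(Pc_j)*Y\|_\infty\le\frac{\lambda_j\|Y\|}D.\tag{11}$$

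**(2) The variance of new slots.** Let $\sigma=\sum_{s<L}(P|h_s|^2-|Ph_s|^2)$, so that $\mathbb E_{j-1}\|\xi_{e_j}\|^2=\sigma(u_j)$. Let $K=\sum_{s<L}|h_s|^2$, which takes values in $[0,L]$.

Since $|Ph_s|^2\ge|h_{s+1}|^2-2w$, we have $\sigma\le PK-K+1+2Lw$. Applying $\sum_{i<L}P^i$ and telescoping gives

$$[\sigma]\le4L.\tag{12}$$

**(3) The size of the corrector.** Let $\zeta_j=Y_j-\mathbb E_{j-1}Y_j$, and set

$$Q=\mathbb E\sum_j\lambda_j^2\|\zeta_j\|^2,\qquad R=\sum_j\lambda_j\|U_{j-1}(u_j,\cdot)\|.$$

Let $\psi^*$ and $U^*$ be the entrywise maxima of $|\psi_j|$ and $|U_j|$ over $j\le J$. Split Eq. 10 into its martingale and predictable parts using Eq. 9. Apply Doob's inequality to each entry of the martingale part, and use Eq. 11 for both parts. This gives

$$\max\big\{(\mathbb E\|\psi^*\|^2)^{1/2},\ (D\,\mathbb E\|U^*\|^2)^{1/2}\big\}\le2\sqrt Q+(\mathbb ER^2)^{1/2}.$$

By Eq. 4, $R\le\sum_zo(z)\|U^*(z,\cdot)\|\le\sqrt D\,\|U^*\|/8$. Combining the two bounds,

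$$\mathbb ER^2\le Q,\qquad\mathbb E\|\psi^*\|^2\le9Q,\qquad\mathbb E\|U^*\|^2\le9Q/D.\tag{13}$$

Also $\mathbb E_{j-1}\|\zeta_j\|^2\le2\sigma(u_j)+2\|\psi_{j-1}\|^2/D$. Eqs. 4, 12 and 13 then give $Q\le8LB/k^2+9Q/32$. By Lemma 1,

$$\sqrt{Q/D}\le C\sqrt{A\tau}/k.\tag{14}$$

**(4) The corrector along the walk.** By Eq. 9, we must bound $\mathbb E\sum_j|U_{j-1}(u_j,s_j)|$. At most three rounds begin a walk. They contribute at most $3\,\mathbb E\|U^*\|\le9\sqrt{Q/D}$.

Every other round $j+1$ follows a round $j$ of the same walk. By Eqs. 10 and 11,

$$|U_j(u_{j+1},s_{j+1})|\le|U_{j-1}(u_{j+1},s_{j+1})|+\lambda_j\|Y_j\|/D.$$

The second terms have total expectation at most $(\sqrt{3LQ}+\mathbb ER)/D\le3\sqrt{\tau Q/D}$.

For the first terms, condition on $\mathcal F_{j-1}$. To have $(u_{j+1},s_{j+1})=(z,s)$, round $j$ must follow a route of length $s_j-s-1$ from $W_j$ to $z$. Their total expectation is therefore at most $\mathbb E\langle\Pi,U^*\rangle$, where

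$$\Pi(z,s)=\sum_j\sum_aP(u_j,a)\,n_{j-1}(a,z,s_j-s-1)$$

and negative lengths contribute zero.

Consider the part of $\Pi$ coming from one walk, within which the $s_j$ are distinct.

- Routes of length zero contribute at most one row $P(u_j,\cdot)$ for each $s$. This array has norm at most $\sqrt{L/D}=\sqrt\tau$.
- For fixed $(z,s)$, different rounds use different route lengths. Routes of positive length thus contribute at most $b_{J-1}(z)/D$ to that entry. By (H1), this array has norm at most $\sqrt\tau/8$.

Summing over the walks gives $\|\Pi\|\le4\sqrt\tau$. Hence $\mathbb E\langle\Pi,U^*\rangle\le12\sqrt{\tau Q/D}$.

The three contributions total at most $(9+15\sqrt\tau)\sqrt{Q/D}$. By Eq. 14, this is at most $C\varepsilon\sqrt A$. ∎

### B.3 Proof of Lemma 3

**(1) Halting by (H1).** Let $\nu=\nu_{J+1}$ if (H1) occurs and $\nu=\nu_J$ otherwise. Picking $e_j$ raises the squared norm of the counts by $2\nu_{j-1}(u_j)+1$. There are at most $3L$ such picks.

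At most three of them begin a walk, and for those $\nu_{j-1}(u_j)\le3L$. For a pick that ends round $j$, the conditional expectation of the previous count at its node is at most $\langle\pi_j,\nu_j\rangle\le2\|\nu_j\|/\sqrt D$. Hence

$$\mathbb E\|\nu\|^2\le21L+\frac{12L}{\sqrt D}\,\mathbb E\|\nu\|,$$

which implies $\mathbb E\|\nu\|^2\le CL(1+\tau)$. By Markov's inequality and Eq. 6,

$$\mathbb P(\mathrm{H1})\le\frac{128}D\Big(\frac{\mathbb E\|\nu\|^2}{k^2}+\mathbb E\|b_J\|^2\Big)\le C\varepsilon.$$

**(2) Halting by (H2).** Call a route *$j$-bad* if it uses only $e_1,\dots,e_j$, lies outside $\mathcal A_j$, and has all its proper prefixes in $\mathcal A_j$. Let $\beta_j(a)$ be the total weight of $j$-bad routes from $a$, and put $S_j=\sum_a\beta_j(a)$. Thus $S_0=0$.

Round $j$ halts by (H2) only if its attempted route from $W_j$ is $(j-1)$-bad or has the form $q\,e_j$ with $q\in\mathcal A_{j-1}$. These routes have total weight

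$$\rho_j=\beta_{j-1}(W_j)+\sum_rc_j(W_j,r),\qquad\text{and}\qquad\mathbb E_{j-1}\rho_j\le\frac{S_{j-1}+\lambda_j}D.$$

A $j$-bad route that avoids $e_j$ is $(j-1)$-bad. Any other $j$-bad route splits at its first use of $e_j$ as $p\,e_j\,q'$, where $p\in\mathcal A_{j-1}$ and $q'$ is counted by $\rho_j$. Thus $S_j\le S_{j-1}+\lambda_j\rho_j$.

Eqs. 5 and 6 give $\mathbb ES_J\le2\,\mathbb E\sum_j\lambda_j^2/D\le C\tau/k^2$. Therefore

$$\mathbb P(\mathrm{H2})\le\mathbb E\sum_j\rho_j\le3\tau\,\mathbb ES_J+\frac1D\,\mathbb E\sum_j\lambda_j\le C\varepsilon.\qquad∎$$

## C Proof of Theorem 1

Let $\alpha=\Lambda/L$, $\Phi_0=x$ and $\Phi_\ell(u)=\phi_{\ell,u}(Z^{(\ell)}(u))/L$. These functions are deterministic. Unrolling Eq. 1 gives

$$Z^{(\ell)}=\sum_{i<\ell}P^{\ell-i}\Phi_i,$$

and the same identity holds with tildes.

Let $M_\ell=\sum_{i\le\ell}\max_u|\Phi_i(u)|$. Assumption 2 gives $1+M_\ell\le(1+\alpha)(1+M_{\ell-1})$, so $M_L\le2e^\Lambda$.

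Define two nonnegative functions on $\mathcal V$:

$$g_\ell=\Big|\sum_{i<\ell}(\widetilde P^{\ell-i}-P^{\ell-i})\Phi_i\Big|,\qquad d_\ell=\big|\widetilde Z^{(\ell)}-Z^{(\ell)}\big|.$$

The Lipschitz condition gives $d_\ell\le g_\ell+\alpha\sum_{1\le i<\ell}\widetilde P^{\ell-i}d_i$. By induction,

$$d_\ell\le g_\ell+\alpha\sum_{1\le i<\ell}(1+\alpha)^{\ell-i-1}\widetilde P^{\ell-i}g_i.$$

It follows that

$$\big|\widetilde H^{(L)}-H^{(L)}\big|\le(1+\alpha)d_L\le e^\Lambda\Big(g_L+\frac\Lambda L\sum_{1\le i<L}\widetilde P^{L-i}g_i\Big).$$

For $1\le i\le L$, Jensen's inequality, Minkowski's inequality and Proposition 1 give

$$\Big(\mathbb E\big[(\widetilde P^{L-i}g_i)(v)^2\big]\Big)^{1/2}\le\Big(\mathbb E\big[\widetilde P^{L-i}(g_i^2)(v)\big]\Big)^{1/2}\le M_L\sqrt{\delta_{L-i}}.$$

The root-mean-square error at $v$ is therefore at most

$$2e^{2\Lambda}\Big(\sqrt{\delta_0}+\frac\Lambda L\sum_{i<L}\sqrt{\delta_i}\Big)\le Ce^{2\Lambda}(1+\Lambda)\sqrt\varepsilon\le Ce^{3\Lambda}\sqrt\varepsilon.\qquad∎$$

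### C.1 Proof of Corollary 1

By convexity and Theorem 1 with $\Lambda=0$,

$$\mathbb E|\widetilde y(v)-y(v)|^2\le\sum_\ell p_\ell\,C\,\frac{1+\ell/D}k=C\,\frac{1+\bar L/D}k.$$

For every $\theta$, we have $\|\nabla\widetilde F(\theta)-\nabla F(\theta)\|^2\le\frac{G^2}N\sum_v|\widetilde y(v)-y(v)|^2$. The right side does not depend on $\theta$, so the claim follows. ∎

## D Proof of Theorem 2

**(1) The graph.** Start with a base clique on $D+1$ nodes containing $v$, and select $n$ of its edges as follows.

- If $L\le D$, select the $n=D$ edges at $v$.
- If $L>D$, select a matching of $n=\lfloor D^2/(2L)\rfloor$ edges avoiding $v$. Since $L\le kD\le D^2/8$, we have $4\le n\le D/2$ and $n\ge D^2/(4L)$.

Delete each selected edge $\{u,u'\}$. In its place add a *gadget*, a new clique on $D+1$ nodes with one edge $\{a,a'\}$ removed, together with the edges $\{u,a\}$ and $\{u',a'\}$. The resulting graph is simple and $D$-regular.

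**(2) The true walk.** Let $p$ be the probability that the walk with matrix $P$ from $v$ is in a gadget at time $L$. We show that $p\ge c$.

After entering a gadget, the walk leaves at the next step with probability $1/D$. It first leaves at any given later step with probability at most $2/D^2$. It therefore stays until time $L$ with probability at least $1-1/D-2L/D^2\ge1/2$.

If $L\le D$, the first step enters a gadget. If $L>D$, every base node has at least $2n-2\ge n$ neighbors among the matched base nodes. From any base node, the walk thus enters a gadget within two steps with probability at least $n/D^2$. It enters by time $L$ with probability at least

$$1-\exp\big(-n\lfloor L/2\rfloor/D^2\big)\ge1-e^{-1/12}.$$

**(3) The features.** Draw $q$ uniformly from $[0,1]$ and, given $q$, independent Bernoulli$(q)$ bits $\omega_1,\dots,\omega_n$. Set $x=0$ on the base and $x=\omega_i$ on gadget $i$. By symmetry,

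$$P^Lx(v)=\frac pn\sum_i\omega_i.$$

A gadget is reachable only if one of the two directed edges into it is sampled. Let $M$ be the number of gadgets for which this happens. Then $\mathbb EM\le2kn/D$, so with probability at least $1/2$ we have $M\le4kn/D\le n/2$.

Fix such a sample and give the estimator all $M$ corresponding bits. The expected posterior variance of $q$ is $1/(6(M+2))$. By the law of total variance, the expected posterior variance of $\frac1n\sum_i\omega_i$ is at least $(1-M/n)^2/(6(M+2))$. The Bayes risk is therefore at least

$$\frac{p^2}{48\,(4kn/D+2)}.$$

If $L\le D$, then $4kn/D+2\le6k$. If $D<L\le kD$, then $4kn/D+2\le4kD/L$. In both cases the Bayes risk is at least $c(1+L/D)/k$, and the maximum risk over $x$ is no smaller. ∎
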